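# On indefinite correction equations and nonasymptotic cubic convergence for computing invariant subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate invariant subspace of a real symmetric matrix $A$ can be refined by solving a Sylvester equation for a block correction. Philippe and Saad proved that this process is cubic at the limit, provided that it converges. It may fail to converge, or converge to unwanted eigenvalues. This paper shows that a change of the constraint on the correction gives a much stronger theorem, still with one Sylvester equation per step.

Let $(a,b)$ be an interval whose endpoints are not eigenvalues. Call a subspace *admissible* if its dimension is the number of eigenvalues in $(a,b)$ and $(A-aI)(A-bI)$ is negative definite on it; when $a=-\infty$, this matrix is replaced by $A-bI$. From every admissible start, and with exact solves, the new iteration converges to the invariant subspace of the interval. A computable relative residual $\sigma_k<1$ bounds the error and satisfies $\sigma_{k+1}\le\sigma_k^3$ at every step. The constant 1 and the exponent 3 are optimal, and the inequality involves no gap, norm or dimension. One symmetric indefinite factorization always supplies an admissible start. For the lowest eigenvalues, so does a shifted Component Mode Synthesis basis.

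## 1 Introduction

Many eigenvalue algorithms improve an approximation by linearizing the eigenvalue equation and solving for a correction. Let $A\in\mathbb R^{n\times n}$ be symmetric, let $U\in\mathbb R^{n\times m}$ be orthonormal, and set $D=U^TAU$, $R=AU-UD$. Philippe and Saad [16, Algorithm 2.2] solve

$$AW-WD-U\Delta=-R,\qquad U^TW=0, \tag{1}$$

orthonormalize $U+W$, and repeat. Their main result [16, Theorem 2.1] is that, when the process converges and the Sylvester equations remain nonsingular,

$$R_{k+1}=-W_kR_k^TW_kS_k^{-1}+O(\|R_k\|^4), \tag{2}$$

where $S_k$ is the triangular factor of $U_k+W_k$. Convergence is then cubic at the limit, with a constant that depends on the separation of the spectrum. In their experiments the iteration first stagnates, and some of the wanted eigenvalues are missed.

The iteration is a form of Newton's method on the Grassmann manifold [9, 14]. Absil, Mahony, Sepulchre and Van Dooren [1, 2] prove local cubic convergence for several related block methods, and propose heuristics to improve their global behavior. The recent analysis of sketched block corrections in [10] is also local. More is known for $m=1$, where (1) gives the Rayleigh Quotient Iteration (RQI). RQI converges from almost every vector [4, 15], but its limit is hard to control. Ways of keeping it near a target are studied in [6, 11, 19]. There are also globally convergent cubic iterations for the matrix sign function [12], but these work on full $n\times n$ matrices.

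The single-vector case suggests what to change. Suppose that the two smallest eigenvalues satisfy $\lambda_1<b<\lambda_2$, and that $u$ has Rayleigh quotient $\theta\in(\lambda_1,b)$. Relative to the first eigencomponent, RQI multiplies the size of the $j$-th by $(\theta-\lambda_1)/(\lambda_j-\theta)$, which may exceed 1. If the new vector is instead the Cayley transform $(A-\theta I)^{-1}(A-bI)u$, a familiar device [13], the factor is

$$\frac{\theta-\lambda_1}{b-\lambda_1}\cdot\frac{\lambda_j-b}{\lambda_j-\theta}<1 .$$

This step comes from a correction equation in which orthogonality is taken in the indefinite inner product defined by $A-bI$. The equation has a block version. The componentwise argument does not carry over, because the columns of a block have different shifts and are coupled by the constraint.

The main goal of this paper is to analyze that block version, for an arbitrary interval whose endpoints are not eigenvalues. Let $\mathcal X$ be the invariant subspace of the interval. For exact solves and every admissible start, Theorem 2.1 replaces (2) by

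$$\sigma_{k+1}\le\sigma_k^3,\qquad \sin\angle(U_k,\mathcal X)\le\sigma_k\le\sigma_0^{\,3^k},\qquad \sigma_0<1 . \tag{3}$$

Thus convergence is a conclusion, the limit is prescribed, and the cubic law holds from the first step with constant 1. We know of no earlier bound of this kind for a block correction method. The change in the equation is necessary: Section 4 shows that (1) can fail from admissible starts. A second goal is to bound the number of steps (Theorem 2.2) and to construct admissible starts without any spectral information (Section 3).

Several ingredients come from earlier work. General constraints in correction equations appear in [18], and we use harmonic Ritz values [5] for interior eigenvalues. Hyperbolic transformations of definite pairs underlie Veselić's Jacobi method [20], and Newton's method under indefinite orthogonality constraints is considered in [17]. Drmač [8] measures relative residuals by the angles between a subspace and its image. Testing an equation against singular vectors of its solution is a standard technique for $\tan2\theta$ theorems [7]; see [3] for related bounds in the indefinite setting.

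## 2 Block correction in an indefinite inner product

This section defines the correction and proves the convergence results. Throughout, $A$ is real symmetric, $-\infty\le a<b<\infty$, and neither $a$ nor $b$ is an eigenvalue. The interval $(a,b)$ contains $m$ eigenvalues, counted with multiplicity, where $0<m<n$. Their invariant subspace is $\mathcal X$. We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $\angle(U,\mathcal X)$ for the largest canonical angle between $\operatorname{span}U$ and $\mathcal X$.

### 2.1 Correction of an admissible basis

Define the commuting, symmetric, nonsingular matrices

$$F=\begin{cases}A-aI,& a>-\infty,\\ I,& a=-\infty,\end{cases}\qquad G=A-bI,\qquad J=FG . \tag{4}$$

The matrix $J$ is negative definite on $\mathcal X$ and positive definite on $\mathcal X^\perp$. We call $U\in\mathbb R^{n\times m}$ *admissible* if

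$$U^TJU\prec0 . \tag{5}$$

For $a=-\infty$ this says only that the Ritz values of $U$ are less than $b$.

For admissible $U$, the matrix $U^TFU$ is positive definite. For finite $a$ this follows from $(b-a)F=F^2-J$. We may therefore set

$$D=(U^TFU)^{-1}U^TFAU,\qquad R=AU-UD . \tag{6}$$

The eigenvalues of $D$ are Ritz values when $a=-\infty$, and harmonic Ritz values with respect to $a$ otherwise. In place of (1), we solve for $(W,\Delta)\in\mathbb R^{n\times m}\times\mathbb R^{m\times m}$ the system

$$AW-WD-GU\Delta=-R,\qquad U^TJW=0 . \tag{7}$$

Formally, (1) is the case $F=G=I$. If $U$ is replaced by $US$ with $S$ nonsingular, then $W$ is replaced by $WS$. Hence the span of $U+W$ depends only on the span of $U$.

In a basis where $D=\operatorname{diag}(\theta_j)$, system (7) splits into

$$\begin{pmatrix}A-\theta_jI&-GU\\ U^TJ&0\end{pmatrix}\begin{pmatrix}w_j\\ \delta_j\end{pmatrix}=\begin{pmatrix}-r_j\\0\end{pmatrix},\qquad j=1,\dots,m .$$

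These systems have the same size and structure as those arising from (1). Forming their borders costs at most one extra product of $A$ with a block.

The span of an admissible $U$ is invariant exactly when $FU$ and $GU$ span the same subspace. We measure the departure from invariance by the number $\sigma(U)\ge0$ defined by

$$1-\sigma(U)^2=\frac{\det(U^TJU)^2}{\det(U^TF^2U)\,\det(U^TG^2U)} . \tag{8}$$

The right-hand side is the product of the squared cosines of the canonical angles between $FU$ and $GU$. It depends only on the span of $U$, and **$\sigma(U)<1$ for every admissible $U$**. When $a=-\infty$ and $U$ is orthonormal, (8) reads

$$1-\sigma(U)^2=\det(I+\tilde R^T\tilde R)^{-1},\qquad \tilde R=R(bI-D)^{-1},$$

so that $\sigma(U)$ agrees to first order with the relative residual $\|\tilde R\|_{\rm F}$.

**Lemma 2.1** *If $U$ is admissible, then $\sin\angle(U,\mathcal X)\le\sigma(U)$.*

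**Proof.** Use an orthonormal eigenbasis whose first $m$ vectors span $\mathcal X$. Write $F=\operatorname{diag}(F_1,F_2)$, and similarly for $G$ and $J$. By (5), the span of $U$ meets $\mathcal X^\perp$ only in $0$. We may thus take $U=\binom{I}{T}$, and then $\tan\angle(U,\mathcal X)=\|T\|$. Since

$$0\prec-U^TJU=-J_1-T^TJ_2T\preceq-J_1,$$

we have $\det(U^TJU)^2\le\det F_1^2\det G_1^2$. With $T_F=F_2TF_1^{-1}$ and $T_G=G_2TG_1^{-1}$, it follows that

$$\frac1{1-\sigma(U)^2}\ge\det(I+T_F^TT_F)\det(I+T_G^TT_G)\ge1+\|T_F\|_{\rm F}^2+\|T_G\|_{\rm F}^2 .$$

In a row belonging to an eigenvalue greater than $b$, each entry of $T_F$ is at least as large in modulus as the corresponding entry of $T$. In a row belonging to an eigenvalue less than $a$, the same is true of $T_G$. The right-hand side is therefore at least $1+\|T\|^2=1/\cos^2\angle(U,\mathcal X)$. ■

### 2.2 The correction in hyperbolic coordinates

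Let $U$ be admissible and normalized so that $U^TJU=-I$. By Sylvester's law of inertia, $J$ is positive definite on the null space of $U^TJ$. Choose a basis $V$ of that space with $V^TJV=I$, and put $Y=[U,V]$. Then

$$Y^TJY=\Sigma=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\qquad H=Y^TF^2Y=\begin{pmatrix}P&N^T\\N&Q\end{pmatrix}\succ0 . \tag{9}$$

From $Y^{-1}=\Sigma Y^TJ$ we obtain $H^{-1}=\Sigma Y^TG^2Y\Sigma$, and hence $U^TG^2U=(P-N^TQ^{-1}N)^{-1}$. Definition (8) becomes

$$1-\sigma(U)^2=\frac{\det H}{\det P\det Q}=\det(I-K^TK),\qquad K=Q^{-1/2}NP^{-1/2}, \tag{10}$$

with $\|K\|<1$. The quotient in (10) is unchanged when $U$ and $V$ are replaced by arbitrary bases of their respective spans.

Next, $U^TFAU=-I+b\,U^TFU$ gives

$$D=bI-(U^TFU)^{-1},\qquad U^TFU=\begin{cases}(P+I)/(b-a),&a>-\infty,\\ P,&a=-\infty.\end{cases} \tag{11}$$

So the eigenvalues $\theta_1(U)\le\dots\le\theta_m(U)$ of $D$ lie in $(a,b)$, and they are the images of the eigenvalues of $P$ under a fixed increasing function.

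**Lemma 2.2** *For admissible $U$, normalized as above, system (7) has a unique solution. It is given by $W=VZ$, where*

$$QZ+ZP=-N . \tag{12}$$

*Moreover $\|Z\|<1/2$, the matrix $\hat U=U+W$ is admissible, and $\theta_j(\hat U)\le\theta_j(U)$ for all $j$.*

**Proof.** The constraint in (7) means that $W=VZ$ for some $Z$. The first equation is $A\hat U-\hat UD=GU\Delta$. By (11),

$$(A\hat U-\hat UD)\,U^TFU=G\hat U\,(U^TFU)+\hat U=c\,(F\hat U+G\hat UP),$$

where $c=1/(b-a)$ for finite $a$ and $c=1$ otherwise. Multiplying by $F$, we see that a matrix $\Delta$, necessarily unique, exists exactly when the columns of $F^2\hat U+J\hat UP$ lie in the range of $JU$. That range is the null space of $V^T$, so the condition is $N+QZ+ZP=0$. This has a unique solution because $P$ and $Q$ are positive definite.

Let $z=\|Z\|$, and take unit vectors with $Zx=zy$ and $Z^Ty=zx$. Equation (12) gives

$$z\,(p+q)=-\nu,\qquad p=x^TPx,\quad q=y^TQy,\quad \nu=y^TNx . \tag{13}$$

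Since $H\succ0$, we have $\nu^2<pq$, and so $z<1/2$.

Set $\hat V=V+UZ^T$ and $\Gamma=Z^TZ$. Then

$$\hat U^TJ\hat U=-(I-\Gamma),\qquad \hat V^TJ\hat U=0,\qquad \hat V^TJ\hat V=I-ZZ^T . \tag{14}$$

In particular $\hat U$ is admissible. The blocks of $\hat H=[\hat U,\hat V]^TF^2[\hat U,\hat V]$ are

$$\begin{aligned}\hat P&=P+N^TZ+Z^TN+Z^TQZ,\\ \hat Q&=Q+NZ^T+ZN^T+ZPZ^T,\\ \hat N&=N+QZ+ZP+ZN^TZ=ZN^TZ .\end{aligned} \tag{15}$$

By (12), $\hat P=P-\Gamma P-P\Gamma-Z^TQZ$. Hence, for every $\mu>0$,

$$\hat P-\mu(I-\Gamma)=(I-\Gamma)(P-\mu I)(I-\Gamma)-Z^T\big[Q+ZPZ^T+\mu(I-ZZ^T)\big]Z .$$

The matrix in brackets is positive definite. Thus $(I-\Gamma)^{-1/2}\hat P(I-\Gamma)^{-1/2}$ has no more eigenvalues above $\mu$ than $P$ has. By (14), this matrix takes the place of $P$ once $\hat U$ is normalized, and (11) gives the last assertion. ■

The identity $\hat N=ZN^TZ$ is an exact counterpart of (2). To remove the spectrum from the estimates, we scale $Z$ in two different ways:

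$$K_1=-Q^{-1/2}ZP^{1/2},\qquad K_2=-Q^{1/2}ZP^{-1/2}.$$

Equation (12) says that $K=K_1+K_2$. Also

$$K_1^TK_2=P^{1/2}\,Z^TZ\,P^{-1/2},\qquad K_1K_2^T=Q^{-1/2}\,ZZ^T\,Q^{1/2}, \tag{16}$$

and consequently

$$\|K_1\|_{\rm F}^2+\|K_2\|_{\rm F}^2=\|K\|_{\rm F}^2-2\operatorname{tr}\Gamma . \tag{17}$$

**Lemma 2.3** *Let $M_1=K^TK-K_1^TK_1$ and $M_2=KK^T-K_2K_2^T$. Then $I-M_i\succeq(1-\|K\|^2)I$ for $i=1,2$, and*

$$\sigma(\hat U)\le\frac{\|K\|\,\|K\|_{\rm F}^2}{2(1-\|K\|^2)}, \tag{18}$$

$$\frac{1-\sigma(\hat U)^2}{1-\sigma(U)^2}=\frac{\det(I-\Gamma)^2}{\det(I-M_1)\det(I-M_2)} . \tag{19}$$

**Proof.** The first assertion is immediate from the definitions. Scaling (15) gives

$$\begin{aligned}P^{-1/2}\hat PP^{-1/2}&=I-K^TK_2-K_2^TK+K_2^TK_2=I-M_1,\\ Q^{-1/2}\hat QQ^{-1/2}&=I-KK_1^T-K_1K^T+K_1K_1^T=I-M_2,\\ Q^{-1/2}\hat NP^{-1/2}&=K_1K^TK_2 .\end{aligned}$$

By (14), formula (10) applies to the pair $\hat U,\hat V$. Thus

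$$1-\sigma(\hat U)^2=\frac{\det\hat H}{\det\hat P\det\hat Q}=\det(I-\hat K^T\hat K),\qquad \hat K=(I-M_2)^{-1/2}K_1K^TK_2(I-M_1)^{-1/2}.$$

Since $\hat H\succ0$, we have $\|\hat K\|<1$, and the last determinant is at least $1-\|\hat K\|_{\rm F}^2$. Hence $\sigma(\hat U)\le\|\hat K\|_{\rm F}$. By (17), $\|K_1\|_{\rm F}\|K_2\|_{\rm F}\le\frac12\|K\|_{\rm F}^2$, which gives (18).

Finally, $[\hat U,\hat V]=Y\begin{pmatrix}I&Z^T\\Z&I\end{pmatrix}$, so $\det\hat H=\det(I-\Gamma)^2\det H$. This gives (19). ■

### 2.3 Iterative correction

Repeating the correction leads to the following scheme.

ALGORITHM **2.1** *Indefinite iterative correction*

0. *Select $U_0\in\mathbb R^{n\times m}$ with $U_0^TJU_0\prec0$ (see Section 3)*
1. *For $k=0,1,\dots$ Do:*
2. *Compute $D_k=(U_k^TFU_k)^{-1}U_k^TFAU_k$ and $R_k=AU_k-U_kD_k$*
3. *Solve $AW_k-W_kD_k-GU_k\Delta_k=-R_k$, $\ U_k^TJW_k=0$*
4. *Let $U_{k+1}$ be an orthonormal basis of the span of $U_k+W_k$*
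5. *EndDo*

**Theorem 2.1** *Let $A$ be real symmetric, let $(a,b)$ be as above, and let $U_0$ be any admissible matrix. Then every step of Algorithm 2.1 is well defined and every $U_k$ is admissible. The numbers $\sigma_k=\sigma(U_k)$ satisfy $\sigma_0<1$ and, for all $k\ge0$,*

$$\sigma_{k+1}\le\sigma_k^3,\qquad \sin\angle(U_k,\mathcal X)\le\sigma_k\le\sigma_0^{\,3^k}. \tag{20}$$

*For each $j$, the sequence $\theta_j(U_k)$ is nonincreasing and converges to the $j$-th eigenvalue of $A$ in $(a,b)$.*

**Proof.** By Lemmas 2.1 and 2.2, and the continuity of the $\theta_j$ as functions of the subspace, it suffices to prove $\sigma(\hat U)\le\sigma(U)^3$ for one step. We use (18) when the residual is small and (19) when it is large.

Put $s=\sigma(U)^2$. Let $t_1\ge\dots\ge t_m\ge0$ be the eigenvalues of $K^TK$, and let $t$ be their sum. By (10),

$$1-s=\prod_j(1-t_j),\qquad t_1\le s\le t .$$

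*Case 1: $s\le1/2$.* We have

$$\frac{1-t_1}{1-s}=\prod_{j\ge2}(1-t_j)^{-1}\ge1+t-t_1 .$$

Therefore

$$t\le t_1+\frac{s-t_1}{1-s}\le2s-t_1\le2s(1-t_1),$$

and (18) gives $\sigma(\hat U)\le s\sqrt{t_1}\le s^{3/2}$.

*Case 2: $1/2<s<1$.* Let $\ell$ be the logarithm of the quotient (19). Since $1-s^3=(1-s)(1+s+s^2)$, we must show that

$$\ell\ge\log(1+s+s^2). \tag{21}$$

The function $\psi(x)=-\log(1-x)-x$ is convex and nonnegative on $(-\infty,1)$, with $\psi(0)=0$. On $[0,1)$ it is increasing and superadditive, and $\psi(x)\ge x^2/2$. By Jensen's inequality and nonnegativity,

$$\operatorname{tr}\psi(M)\ge\sum_i\psi(e_i^TMe_i) \tag{22}$$

for every symmetric $M\prec I$ and every orthonormal family $\{e_i\}$.

Let $\omega_i\ge0$ be the eigenvalues of $\Gamma$, with sum $\omega$. By (17), $\operatorname{tr}M_1+\operatorname{tr}M_2=t+2\omega$. So (19) can be written as

$$\ell=t+\operatorname{tr}\psi(M_1)+\operatorname{tr}\psi(M_2)-2\sum_i\psi(\omega_i). \tag{23}$$

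We claim that

$$\ell\ge t+\eta^2,\qquad \eta=\max\{t_1-t/2,\ 0\}. \tag{24}$$

Suppose first that $\eta=0$. By (16), $K_1^TK_2$ has the real eigenvalues $\omega_i$, so it is triangular in some orthonormal basis. In that basis, the $i$-th diagonal entry of

$$M_1=K_2^TK_2+K_1^TK_2+K_2^TK_1$$

is at least $2\omega_i\ge\omega_i$. By (22), $\operatorname{tr}\psi(M_1)\ge\sum_i\psi(\omega_i)$. The same argument applies to $M_2=K_1K_1^T+K_1K_2^T+K_2K_1^T$, because $K_1K_2^T$ has the same nonzero eigenvalues as $\Gamma$. Then (23) gives $\ell\ge t$.

Suppose now that $\eta>0$. Let $v_1$ and $v_2$ be leading right and left unit singular vectors of $K$, and set

$$h_1=v_1^TM_1v_1=t_1-\|K_1v_1\|^2,\qquad h_2=v_2^TM_2v_2=t_1-\|K_2^Tv_2\|^2 .$$

By (17), $1>(h_1+h_2)/2\ge\eta+\omega$. Using (22), convexity, monotonicity and superadditivity, we get

$$\operatorname{tr}\psi(M_1)+\operatorname{tr}\psi(M_2)\ge\psi(h_1)+\psi(h_2)\ge2\psi(\eta+\omega)\ge\eta^2+2\sum_i\psi(\omega_i).$$

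With (23), this completes the proof of (24).

We next show that

$$\ell\ge s+s^2/4 . \tag{25}$$

For $t\ge2$ this is clear from (24). For $t<2$ we use

$$1-s\ge(1-t/2)^2-\eta^2 . \tag{26}$$

When $\eta>0$, this is the inequality $\prod_j(1-t_j)\ge(1-t_1)(1-t+t_1)$. When $\eta=0$, every $t_j$ lies in $[0,t/2]$. Concavity then gives $\log(1-t_j)\ge(2t_j/t)\log(1-t/2)$, and (26) follows by summation. Now (24) and (26) give

$$\ell\ge t+\eta^2\ge s+t^2/4\ge s+s^2/4 .$$

It remains to check that $\varphi(s)=s+s^2/4-\log(1+s+s^2)$ is positive on $[1/2,1]$. We have $\varphi(1/2)>0$, because

$$e^{9/16}>1+\tfrac9{16}+\tfrac12\big(\tfrac9{16}\big)^2+\tfrac16\big(\tfrac9{16}\big)^3>\tfrac74 .$$

Moreover, for $s\ge1/2$,

$$\varphi'(s)=\frac{s\,(s^2+3s-1)}{2(1+s+s^2)}>0 .$$

So (25) implies (21). ■

The theorem allows multiple eigenvalues, both inside and outside the interval. Since $\sigma_0$ is computed from $U_0$ by (8), a sufficient number of steps for any tolerance is known before the first correction equation is solved.

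### 2.4 The number of steps

Since $1-\sigma_0^2$ is a product of $m$ factors, it can be very small for a large block. We now give a second bound, in which $m$ and $n$ do not appear.

Let the columns of $X_1$ and $X_2$ be mutually orthogonal eigenvectors of $A$ spanning $\mathcal X$ and $\mathcal X^\perp$. Scale them so that $X_1^TJX_1=-I$ and $X_2^TJX_2=I$. The admissible subspaces are exactly the spans of $X_1+X_2\Xi$ with $\|\Xi\|<1$. We write $\xi(U)=\|\Xi\|$. This is the tangent of the largest angle between $U$ and $\mathcal X$ in the inner product defined by $|J|=(J^2)^{1/2}$.

The matrices $P_*=X_1^TF^2X_1$ and $Q_*=X_2^TF^2X_2$ are diagonal. The entry belonging to an eigenvalue $\lambda$ is $|\lambda-a|/|\lambda-b|$, or $1/|\lambda-b|$ when $a=-\infty$. Let $\alpha$ and $\beta$ be the smallest diagonal entries of $P_*$ and $Q_*$, and define

$$\gamma=\alpha+\beta,\qquad \kappa=\frac{\|P_*\|+\|Q_*\|}{\gamma}\ge1,\qquad \rho(U)=\frac{2\|N\|}{\gamma}.$$

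Here $N$ is as in (9). Its norm does not depend on the choice of normalized bases.

**Theorem 2.2** *Under the assumptions of Theorem 2.1, the numbers $\rho_k=\rho(U_k)$ and $\xi_k=\xi(U_k)$ satisfy, for all $k\ge0$,*

$$\rho_{k+1}\le\frac{\rho_k^3}{4+3\rho_k^2},\qquad \xi_k\le\xi_0^{\,3^k/\kappa}. \tag{27}$$

*In particular $\rho_{k+1}\le\rho_k/3$. Both relations in (27) are equalities when $n=2$.*

**Proof.** In the basis $[X_1,X_2]$ one sees that $F^2+\alpha J$ and $F^2-\beta J$ are positive semidefinite. Restrict them to the span of $Ux$ and $Vy$, with $x,y,p,q,\nu$ as in (13), and take determinants. This shows that the concave quadratic

$$\zeta\mapsto(p-\zeta)(q+\zeta)-\nu^2$$

is nonnegative at $\alpha$ and at $-\beta$. Its roots are therefore at least $\gamma$ apart, that is, $(p+q)^2-4\nu^2\ge\gamma^2$. Write $\rho=\rho(U)$. By (13) and $|\nu|\le\gamma\rho/2$,

$$z^2\le\frac{\nu^2}{\gamma^2+4\nu^2}\le\frac{\rho^2}{4+4\rho^2}.$$

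By (14) and (15), the new off-diagonal block in normalized bases is

$$(I-ZZ^T)^{-1/2}\,ZN^TZ\,(I-Z^TZ)^{-1/2}.$$

Its norm is at most $\|N\|\,z^2/(1-z^2)\le\|N\|\,\rho^2/(4+3\rho^2)$. This proves the first relation.

For the second, choose

$$U=(X_1+X_2\Xi)(I-\Xi^T\Xi)^{-1/2},\qquad V=(X_2+X_1\Xi^T)(I-\Xi\Xi^T)^{-1/2}.$$

Then $N=(I-\Xi\Xi^T)^{-1/2}(Q_*\Xi+\Xi P_*)(I-\Xi^T\Xi)^{-1/2}$. Taking norms bounds $\|N\|$ from above. Testing against a leading pair of singular vectors of $\Xi$ bounds it from below. With $\xi=\xi(U)$, the result is

$$\frac{2\xi}{1-\xi^2}\le\rho\le\kappa\,\frac{2\xi}{1-\xi^2}. \tag{28}$$

We may assume $\xi_k>0$, so that $\rho_0,\dots,\rho_k$ are positive. The first relation in (27) reads $\rho_{j+1}^{-1}\ge3\rho_j^{-1}+4\rho_j^{-3}$. Since $\sinh3y=3\sinh y+4\sinh^3y$, the quantity $\operatorname{arsinh}(1/\rho_j)$ at least triples at each step. Also $(1-\xi^2)/(2\xi)=\sinh\log(1/\xi)$. By (28) and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$,

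$$\log\frac1{\xi_k}\ge\operatorname{arsinh}\frac1{\rho_k}\ge3^k\operatorname{arsinh}\frac1{\rho_0}\ge\frac{3^k}{\kappa}\log\frac1{\xi_0}.$$

When $n=2$, all blocks are scalars, $\kappa=1$, and $\alpha,-\beta$ are the roots of the quadratic. The bounds on $z$ and $\|N\|$ are then equalities, and so are the relations in (27). ■

Let $\delta$ be the distance from the finite endpoints of the interval to the spectrum, and let $\lambda_1$ be the smallest eigenvalue of $A$. The expressions for the entries of $P_*$ and $Q_*$ give

$$\kappa\le\Big(1+\frac{b-a}{\delta}\Big)^2\quad(a>-\infty),\qquad \kappa\le\frac{2(b-\lambda_1)}{\delta}\quad(a=-\infty).$$

Since $\kappa$ is compared with $3^k$ in (27), a small gap costs only a logarithmic number of steps.

For $a=-\infty$, the count can be expressed through the largest initial Ritz value $\theta=\theta_m(U_0)$. Let $x$ be a leading right unit singular vector of the initial $\Xi$, and put $u=X_1x+X_2\Xi x$. Then

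$$2\log\frac1{\xi_0}\ge1-\xi_0^2=-u^TJu\ge(b-\theta)\|u\|^2\ge\frac{b-\theta}{b-\lambda_1}.$$

Hence, for $0<\varepsilon<1$, we have $\xi_k\le\varepsilon$ as soon as

$$k\ge\log_3\frac{4(b-\lambda_1)^2}{\delta\,(b-\theta)}+\log_3\log\frac1\varepsilon . \tag{29}$$

The largest eigenvalue of $A$, which grows under mesh refinement for a discretized elliptic operator, does not appear in (29).

## 3 Domain decomposition and initial subspaces

Condition (5) concerns inertia only, so it can be met by elimination. Compute a symmetric indefinite factorization of $J$ and diagonalize its $2\times2$ pivots. This gives $J=L\Lambda L^T$, with $L$ nonsingular and $\Lambda$ diagonal. Exactly $m$ entries of $\Lambda$ are negative. Since $L^{-1}JL^{-T}=\Lambda$, the corresponding columns of $L^{-T}$ form an admissible $U_0$. With this choice, Theorem 2.1 applies without an initial guess and without prior knowledge of $m$.

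For the lowest eigenvalues, the elimination can be the one used in Component Mode Synthesis (CMS). As in [16, Section 3], write

$$A=\begin{pmatrix}B&E\\E^T&C\end{pmatrix},$$

where $B$ belongs to the interiors of the subdomains and $C$ to the interface. If $b$ is not an eigenvalue of $B$, define the Schur complement

$$S(b)=C-bI-E^T(B-bI)^{-1}E .$$

Let $v_i$ be a full set of orthonormal eigenvectors of $B$ for the eigenvalues below $b$. Let $M$ be any symmetric positive definite interface mass matrix. Let $y_j$ be a full set of $M$-orthonormal eigenvectors of $S(b)y=\mu My$ for the eigenvalues $\mu<0$. The CMS basis with shift $b$ consists of the vectors

$$\begin{pmatrix}v_i\\0\end{pmatrix},\qquad\begin{pmatrix}-(B-bI)^{-1}Ey_j\\ y_j\end{pmatrix}. \tag{30}$$

**Lemma 3.1** *Let $a=-\infty$, and suppose that $b$ is an eigenvalue of neither $A$ nor $B$. Then (30) consists of exactly $m$ vectors and is admissible.*

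**Proof.** Block elimination gives

$$T^T(A-bI)\,T=\begin{pmatrix}B-bI&0\\0&S(b)\end{pmatrix},\qquad T=\begin{pmatrix}I&-(B-bI)^{-1}E\\0&I\end{pmatrix}.$$

By the law of inertia, the two diagonal blocks have $m$ negative eigenvalues in total, and this is the number of vectors in (30). These vectors are the images under $T$ of $\binom{v_i}{0}$ and $\binom{0}{y_j}$. Their Gram matrix with respect to $J=A-bI$ is therefore diagonal, with negative diagonal entries. ■

Started from (30), Algorithm 2.1 thus converges to all the eigenvalues below $b$ and satisfies (20), however strong the coupling between the subdomains.

## 4 An example

The following exact computation compares the two corrections and shows that Theorem 2.1 is sharp. Let $A=\operatorname{diag}(0,1)$, $a=-\infty$ and $0<b<1$, so that the wanted eigenvalue is $0$. The vector $u=(1,x)^T$ has Rayleigh quotient $\theta=x^2/(1+x^2)$. It is admissible exactly when $x^2<b/(1-b)$.

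For $x\ne0$, equation (1) produces a multiple of $(A-\theta I)^{-1}u$, while (7) produces a multiple of $(A-\theta I)^{-1}(A-bI)u$. The two iterations are therefore

$$x\mapsto-x^3\qquad\text{and}\qquad x\mapsto\frac{1-b}{b}\,x^3 .$$

Take $b=0.9$. Both $x_0=1$ and $x_0=2$ are admissible. The original iteration cycles from the first and converges to the unwanted eigenvector from the second. From $x_0=2$, Algorithm 2.1 gives $x_1=8/9$, $x_2\approx7.8\times10^{-2}$ and $x_3\approx5.3\times10^{-5}$.

If $x_0^2\ge b/(1-b)$, the second recurrence does not tend to $0$. In this example admissibility is thus necessary as well as sufficient.

As $x_0^2$ increases to $b/(1-b)$, both $\sigma_0$ and $\sigma_1$ tend to 1, by (8). So $\sigma_{k+1}\le c\,\sigma_k^3$ cannot hold in general with $c<1$. As $x_0\to0$, we have $\sigma_0\sim|x_0|/b$ and $\sigma_1/\sigma_0^3\to b(1-b)>0$. So the exponent 3 cannot be increased.

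## 5 Summary and Conclusion

Taking the block correction orthogonal in an indefinite inner product adapted to the wanted interval turns the correction equation into a positive definite Sylvester equation. For a real symmetric matrix and any admissible start, the resulting iteration cannot break down, its approximate eigenvalues decrease to the eigenvalues in the interval, and its residual satisfies $\sigma_{k+1}\le\sigma_k^3$ at every step. Admissible starts are available from one factorization or, for the lowest eigenvalues, from CMS. The results assume that the endpoints are not eigenvalues, that the block size equals the number of eigenvalues in the interval, and that the correction equations are solved exactly. Rounding errors and inexact solves have not been analyzed.
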